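\documentclass[10pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\sd}{\mathsf d}
\newcommand{\se}{\mathsf e}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title[Bahadur efficiency of the empirical $L^2$-distance test]{Large deviations and Bahadur efficiency of the empirical $L^2$-distance test for ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the $p$-value of the empirical $L^2$-distance test of De Gregorio and Iacus tends to zero. The data are $n$ increments, with step $\Delta_n$, of a regular one-dimensional mean-reverting diffusion with bounded and nondegenerate volatility. The test has the same limiting local power as the quasi-likelihood ratio test. We prove that its Bahadur slope is nevertheless zero against volatility alternatives and, if $n\Delta_n^2\to\infty$, against drift alternatives too. When the drift is affine in its parameter and the volatility parameter is a scale factor, we compute the null tail exponent, under conditions on the growth of the drift, the sampling step and the range of levels. It equals the $\chi^2$ exponent up to the critical value $\sqrt{8n}$, beyond which a single large increment makes it smaller. For bounded affine drift, constant volatility and $n\Delta_n/\log n\to\infty$, the test is Bahadur optimal against a drift alternative with Kullback--Leibler rate $J/2$ if and only if $J^2\lim n\Delta_n^2\le 8$. In these models, capping each summand at one removes this restriction.
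\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion and let $X$ solve the one-dimensional equation
\begin{equation}\label{sde}
dX_t=b(\alpha,X_t)\,dt+\sigma(\beta,X_t)\,dW_t
\end{equation}
with a deterministic initial value. The parameter $\theta=(\alpha,\beta)$ belongs to a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\mathbb R^{m_1}\times\mathbb R^{m_2}$. We observe $X$ at the times $i\Delta_n$, $0\le i\le n$, where $n\Delta_n\to\infty$ and $n\Delta_n^p\to0$ for an integer $p\ge2$. Given an interior point $\theta_0$, we test
$$H_0:\theta=\theta_0\qquad\text{vs}\qquad H_1:\theta\ne\theta_0 .$$

Inference for \eqref{sde} is usually based on a Gaussian contrast $\sum_i\ell_i(\theta)$ and on its minimizer $\hat\theta$. The Euler contrast requires $n\Delta_n^2\to0$, and Kessler \cite{kess} introduced corrections which allow any $p$. Likelihood ratio, Wald and Rao type tests are studied in \cite{kituch} and \cite{kawuch}, and divergence tests in \cite{DGIphi}. De Gregorio and Iacus \cite{DGI} proposed the empirical $L^2$-distance statistic
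$$T_n:=\sum_{i=1}^n[\ell_i(\hat\theta)-\ell_i(\theta_0)]^2,$$
an uncentered analogue of the variance statistic of Vuong \cite{vuong}. They showed that it has the same limit laws as the quasi-likelihood ratio statistic $L_n$, under $H_0$ and under local alternatives. In their simulations it was almost always the more powerful of the two.

Limit laws of this kind cannot separate the two tests. We therefore ask Bahadur's question \cite{bah}: at a fixed alternative, does $T_n$ collect evidence against $H_0$ as fast as $L_n$? The answer depends on the far tail of $T_n$ under $H_0$, which to our knowledge has not been studied. Large deviation principles are known for drift estimators of the continuously observed Ornstein--Uhlenbeck process \cite{flp,br} and for realized volatility \cite{dgs}. Polynomial bounds are known for general quasi-likelihood random fields \cite{yos}. These results do not apply to $T_n$, which involves the fourth powers of the increments.

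Our first result holds for regular mean-reverting models with bounded and nondegenerate $\sigma$. The $p$-value of $T_n$ is never exponentially small in $n$. If $n\Delta_n^2\to\infty$ and only the drift differs from the null, it is not even exponentially small in $n\Delta_n$.

Our main result is exact. It concerns drifts affine in $\alpha$ and volatilities $\beta s(x)$, under the growth and sampling conditions $A_6$ below. In the range of critical values $x_n$ given in Theorem \ref{thm:exact},
\begin{equation}\label{intro}
-2\log P_0(T_n\ge x_n)\sim\min_{y\ge0}\Big\{y+\frac{x_n}{1+y^2/(2n)}\Big\}.
\end{equation}
The right-hand side equals the $\chi^2$ exponent $x_n$ if and only if $x_n\le\sqrt{8n}$. At a drift alternative $T_n$ grows like $Jn\Delta_n$, so Bahadur optimality in these models amounts to $J^2\lim n\Delta_n^2\le8$ (provided $n\Delta_n/\log n\to\infty$). Thus a restriction on $n\Delta_n^2$, which Kessler's corrections remove from the limit theorems, comes back as a condition for efficiency. For bounded drift and constant volatility we also show that a truncation of the summands eliminates it.

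A transition between a Gaussian regime and a regime with one large summand is classical for sums of independent Weibull-like variables. See Nagaev \cite{nag}, and Brosset, Klein, Lagnoux and Petit \cite{bklp}, where the rate at the transition is given by a one-dimensional minimization. We take from this literature the separation of small and large summands. The mechanism behind \eqref{intro} is different, because the large increment is \emph{multiplied} by the estimation error, to which the whole sample contributes. Neither of the two effects ever dominates the other. For an earlier example of a test with the Pitman efficiency of the likelihood ratio test and zero Bahadur efficiency, in multinomial models with many cells, see \cite{qr}.

Section \ref{sec:not} lists the notation and the assumptions, and Section \ref{sec:ql} recalls the contrast. The results are stated in Section \ref{sec:test} and evaluated on examples in Section \ref{sec:num}. All proofs are in Section \ref{sec:proofs}.

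\section{Notations and assumptions}\label{sec:not}

\begin{itemize}
\item We write $\Delta=\Delta_n$, $k_0=[p/2]$, $c=\sigma^2$, $X_i=X_{i\Delta}$ and $f_{i-1}(\theta)=f(\theta,X_{i-1})$.
\item $\xi_i:=(W_{i\Delta}-W_{(i-1)\Delta})/\sqrt\Delta$ and $\mathcal G_i:=\sigma(W_t,\,t\le i\Delta)$. Conditional expectation given $\mathcal G_{i-1}$ is denoted by $E^{i-1}$.
\item $P_j$ and $\pi_j$ are the law and the invariant law under $\theta_j$, for $j=0,1$, and $\pi_j(f)=\int f\,d\pi_j$. The generator is $\cL_\theta=b\,\partial_x+\frac c2\partial_x^2$.
\item On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_k$ is the $\ell^k$ norm. Products and powers of vectors are taken coordinatewise.
\item $C$ denotes positive constants which do not depend on $n$, $i$ or $\theta$.
\end{itemize}

The following assumptions are in force throughout the paper.
\begin{itemize}
\item[$A_1.$] (Lipschitz coefficients) $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $\theta$.
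\item[$A_2.$] (Ellipticity) $0<\inf\sigma\le\sup\sigma<\infty$.
\item[$A_3.$] (Mean reversion) $\limsup_{|x|\to\infty}\operatorname{sgn}(x)\,b(\alpha,x)<0$ for every $\alpha$.
\item[$A_4.$] (Smoothness) $b$, $\sigma$ and their $x$-derivatives up to order $2k_0$ have three derivatives in $\theta$. All these derivatives are continuous and of polynomial growth in $x$, uniformly in $\theta$.
\item[$A_5.$] (Identifiability) The maps $\alpha\mapsto b(\alpha,\cdot)$ and $\beta\mapsto c(\beta,\cdot)$ are injective. At every interior point the Fisher information $I(\theta)$ is nonsingular. Here $I(\theta)$ is block diagonal, and its blocks are the integrals of $\partial_\alpha b\,(\partial_\alpha b)'/c$ and $\partial_\beta c\,(\partial_\beta c)'/(2c^2)$ under the invariant law.
\end{itemize}
For small $\kappa>0$, the function $V(x)=\cosh(\kappa x)$ satisfies
\begin{equation}\label{lyap}
\cL_\theta V\le C_\theta-V/C_\theta .
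\end{equation}
Hence $X$ is ergodic and its moments are bounded in time, so the assumptions of \cite{kess} and \cite{DGI} hold. The invariant density is proportional to $c^{-1}\exp\int_0^x2b/c$.

For the exact results we need more structure.
\begin{itemize}
\item[$A_6.$] (Affine drift and scale parameter) $b(\alpha,x)=\phi_0(x)+\sum_{h=1}^{m_1}\alpha_h\phi_h(x)$ and $\sigma(\beta,x)=\beta s(x)$, where $\Theta_\beta\subset(0,\infty)$ and $s''$ is bounded. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $s$ is constant, and the $\phi_h$ and their derivatives up to order $2k_0$ are bounded;
\item[(b)] $p=2$, and either the $\phi_h$ are bounded or $x\,b(\alpha_0,x)\le C-x^2/C$.
\end{itemize}
\end{itemize}
Under $A_6$, a positive sequence $v=v_n$ is called \emph{admissible} if
\begin{equation}\label{adm}
\log n+n\Delta^2=o(v),\qquad v=O(n),\qquad\text{and either $s$ is constant or }\Delta v\to0 .
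\end{equation}

The models $dX_t=-\alpha\tanh(X_t)\,dt+\beta\,dW_t$ and $dX_t=-\alpha X_t(1+X_t^2)^{-1/2}dt+\beta\,dW_t$, with $\alpha>0$, satisfy (a) for every $p$. The Vasicek model $dX_t=(\alpha_1-\alpha_2X_t)\,dt+\beta\,dW_t$, with $\alpha_2>0$ and $p=2$, satisfies (b); note that $T_n$ does not depend on the parametrization. The Cox--Ingersoll--Ross model violates $A_2$ and is not covered.

\section{Preliminaries on the quasi-likelihood function}\label{sec:ql}

The contrast of \cite{kess} is $l_n=\sum_{i=1}^n\ell_i$, where
\begin{equation}\label{contrast}
\ell_i(\theta)=\frac{\big(X_i-X_{i-1}-\Delta b_{i-1}(\alpha)-\Delta^2\rho_{i-1}(\theta)\big)^2}{2\Delta c_{i-1}(\beta)}\{1+\Delta\sd_{i-1}(\theta)\}+\frac12\{\log c_{i-1}(\beta)+\Delta\se_{i-1}(\theta)\}
\end{equation}
and
$$\rho=\sum_{j=2}^{k_0}\frac{\Delta^{j-2}}{j!}\cL_\theta^{j-1}b,\qquad \sd=\sum_{j=1}^{k_0}\Delta^{j-1}\sd^{(j)},\qquad\se=\sum_{j=1}^{k_0}\Delta^{j-1}\se^{(j)}.$$
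Here $\sd^{(j)}$ and $\se^{(j)}$ are the coefficients of $\Delta^j$ in the It\^o--Taylor expansions of the reciprocal and of the logarithm of $\operatorname{Var}_\theta(X_\Delta\mid X_0=x)/(\Delta c(\beta,x))$. In particular $\sd^{(1)}=-\se^{(1)}$. For $p=2$ we follow \cite{DGI} and use the Euler contrast, that is, $\rho=\sd=\se=0$. Under $A_6$(a), the functions $\rho,\sd,\se$ are uniformly bounded and uniformly Lipschitz in $\theta$, and $|\sd+\se|\le C\Delta$.

Expanding the square in \eqref{contrast} gives
\begin{equation}\label{expand}
\ell_i(\theta)=\frac{(X_i-X_{i-1})^2}{2\Delta c_{i-1}(\beta)}+\frac12\log c_{i-1}(\beta)-\frac{b_{i-1}(\alpha)}{c_{i-1}(\beta)}(X_i-X_{i-1})+\Delta\,\mathsf r_i(\theta),
\end{equation}
where $\mathsf r_i$ and its first three derivatives in $\theta$ are bounded by
$$R_i:=C(1+|X_{i-1}|)^C\{1+(X_i-X_{i-1})^2/\Delta\}.$$
Every moment of $R_i$ is bounded uniformly in $i$ and $n$.

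Let $\hat\theta=(\hat\alpha,\hat\beta)$ be any measurable minimizer of $l_n$ over $\Theta$. We use the following facts from \cite{kess}, which are recalled in \cite{DGI}. If the true value $\theta_1$ is interior, then
\begin{equation}\label{clt}
\big(\sqrt{n\Delta}(\hat\alpha-\alpha_1),\sqrt n(\hat\beta-\beta_1)\big)\overset{d}{\longrightarrow}N(0,I(\theta_1)^{-1}).
\end{equation}
The first two conditional moments of $X_i-X_{i-1}$ are $\Delta b_{i-1}(\alpha_1)$ and $\Delta c_{i-1}(\beta_1)$, up to errors bounded by $C\Delta^2(1+|X_{i-1}|)^C$. Finally, $n^{-1}\sum_if(X_{i-1})\to\pi_1(f)$ in probability if $f$ and $f'$ have polynomial growth.

\section{Tails and efficiency of the test statistics}\label{sec:test}

Put $D_i(\theta):=\ell_i(\theta_0)-\ell_i(\theta)$. We consider
$$T_n=\sum_{i=1}^nD_i(\hat\theta)^2,\qquad L_n=2\sum_{i=1}^nD_i(\hat\theta),\qquad T_n^\circ:=\sum_{i=1}^n\min\{D_i(\hat\theta)^2,1\}.$$
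Under $H_0$, $T_n$ converges in law to $\chi^2_{m_1+m_2}$ \cite{DGI}. This suggests that $-\log P_0(T_n\ge x)$ is close to $x/2$ for large $x$. The first theorem shows that it can be much smaller.

\begin{theorem}\label{thm:general}
Assume $A_1$--$A_5$. If $1\le x_n=O(n)$, then
$$-\log P_0(T_n\ge x_n)=O\big((nx_n)^{1/3}+n\Delta^2\big).$$
\end{theorem}

To state the exact exponent, define
$$\Psi_n(x):=\min_{y\ge0}\Big\{y+\frac{x}{1+y^2/(2n)}\Big\}=\sqrt{2n}\;\psi\Big(\frac x{\sqrt{2n}}\Big),\qquad\psi(\tau):=\min_{z\ge0}\Big\{z+\frac\tau{1+z^2}\Big\}.$$
The point $z=0$ is a minimizer if and only if $\tau\le z+1/z$ for all $z>0$, that is, if and only if $\tau\le2$. For $\tau>2$ the minimizer is unique. It is the root $z>1$ of the first equation in
\begin{equation}\label{param}
\tau=\frac{(1+z^2)^2}{2z},\qquad\psi(\tau)=\frac{1+3z^2}{2z}.
\end{equation}
Thus $\Psi_n(x)=x$ for $x\le\sqrt{8n}$, and $\Psi_n(x)<x$ for larger $x$. Furthermore $\Psi_n(x)\le\frac32(4nx)^{1/3}$, and the two sides are equivalent when $x/\sqrt n\to\infty$.

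\begin{theorem}\label{thm:exact}
Assume $A_1$--$A_6$. Let $x_n=O(n)$ be such that $\Psi_n(x_n)$ is admissible. Then
$$-2\log P_0(T_n\ge x_n)\sim\Psi_n(x_n).$$
Suppose in addition that $\liminf x_n/\sqrt{8n}>1$, and let $y_n$ be the minimizer in $\Psi_n(x_n)$. Then, under $P_0(\,\cdot\mid T_n\ge x_n)$, the largest of the ratios $\xi_i^2/y_n$ tends to $1$ and the second largest tends to $0$, in probability.
\end{theorem}

\begin{remark}
The critical scale $\sqrt n$ is always admissible in case (b). In case (a) it is admissible when $n\Delta^4\to0$. The exponent $\Psi_n$ does not depend on the model, on $\theta_0$ or on the number of drift parameters.
\end{remark}

We turn to a fixed alternative $\theta_1\ne\theta_0$ in the interior of $\Theta$. With $G_n(x)=P_0(T_n\ge x)$, put
$$\cB_n(T):=-2\log G_n(T_n),$$
and define $\cB_n(L)$ and $\cB_n(T^\circ)$ in the same way. We call $\theta_1$ a \emph{volatility alternative} if $\beta_1\ne\beta_0$, and a \emph{drift alternative} otherwise. The exact Bahadur slope is the limit in $P_1$-probability of $\cB_n/n$ in the first case, and of $\cB_n/(n\Delta)$ in the second. At a drift alternative no test has a slope larger than
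$$J:=\int\frac{(b(\alpha_1,x)-b(\alpha_0,x))^2}{c(\beta_0,x)}\,\pi_1(dx).$$
This is the Bahadur--Raghavachari bound \cite{bah,rag}; see Lemma \ref{lem:alt}. A test with slope $J$ is Bahadur optimal. Under $A_6$ we write $r:=\beta_1^2/\beta_0^2$.

The quasi-likelihood ratio test behaves as the classical theory predicts. We record this as a benchmark.

\begin{proposition}\label{prop:lr}
Assume $A_1$--$A_6$. For admissible $x_n$ we have $P_0(L_n\ge x_n)\le e^{-(1+o(1))x_n/2}$. If $n\Delta/\log n\to\infty$, then $L_n$ is Bahadur optimal at every drift alternative. If $s$ is constant, then $\cB_n(L)/n\ge r-1-\log r+o_{P_1}(1)$ at every volatility alternative.
\end{proposition}

\begin{theorem}\label{thm:slopes}
Assume $A_1$--$A_5$. The following limits hold in $P_1$-probability.
\begin{itemize}
\item[(i)] $\cB_n(T)/n\to0$ at every alternative. If $n\Delta^2\to\infty$, then $\cB_n(T)/(n\Delta)\to0$ at every drift alternative.
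\item[(ii)] Assume $A_6$, $n\Delta/\log n\to\infty$ and $n\Delta^2\to\lambda<\infty$. At a drift alternative,
$$\frac{\cB_n(T)}{Jn\Delta}\longrightarrow\begin{cases}1,&J^2\lambda\le8,\\[2pt] \psi(\tau)/\tau<1\quad\text{with }\tau=J\sqrt{\lambda/2},&J^2\lambda>8.\end{cases}$$
\item[(iii)] Assume $A_6$ with $s$ constant, and $n\Delta^6\to0$. At a volatility alternative,
$$\frac{\cB_n(T)}{n^{2/3}}\longrightarrow\frac32\big\{2(r-1)^2+(r-1-\log r)^2\big\}^{1/3}.$$
\end{itemize}
\end{theorem}

\begin{remark}
By (i), for any $\delta>0$, the test which rejects when the $p$-value of $T_n$ is below $e^{-\delta n}$ has power tending to zero at every fixed alternative. In the Vasicek model with $p=2$, the corresponding test based on $L_n$ has power tending to one as soon as $r-1-\log r>2\delta$.
\end{remark}

By Theorem \ref{thm:exact} the loss is due to one summand, which motivates the capped statistic $T_n^\circ$.

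\begin{theorem}\label{thm:cap}
Under $A_1$--$A_5$ we have $P_0(T_n^\circ\ne T_n)\to0$. Hence the two statistics have the same limit laws under $H_0$ and under contiguous alternatives. If $A_6$(a) also holds, then:
\begin{itemize}
\item[(i)] $P_0(T_n^\circ\ge x_n)\le e^{-(1+o(1))x_n/2}$ for every admissible $x_n=o(n)$;
\item[(ii)] if $n\Delta/\log n\to\infty$, then $T_n^\circ$ is Bahadur optimal at every drift alternative, whatever the behavior of $n\Delta^2$;
\item[(iii)] at every volatility alternative there is $\delta>0$ such that $P_1(\cB_n(T^\circ)\ge\delta n)\to1$.
\end{itemize}
\end{theorem}

\section{Numerical analysis}\label{sec:num}

Table \ref{tab} is computed from \eqref{param}. It contains limiting values and involves no simulation. The second row is the ratio of the true exponent to the $\chi^2$ exponent. It is also the efficiency in Theorem \ref{thm:slopes}(ii), if the first row is read as $J\sqrt{\lambda/8}$. The third row is the share of the exponent due to the large increment. This share jumps from $0$ to $1/2$ at the threshold and never exceeds $2/3$.

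\begin{table}[ht]
\caption{The tail exponent on both sides of the threshold.}\label{tab}
\begin{tabular}{c|ccccccc}
\hline
$x_n/\sqrt{8n}$&$<1$&$1^+$&1.760&3.125&8.333&33.80&$\infty$\\
$\Psi_n(x_n)/x_n$&1&1&0.734&0.520&0.280&0.112&0\\
$y_n/\Psi_n(x_n)$&0&0.500&0.581&0.615&0.643&0.658&$2/3$\\
\hline
\end{tabular}
\end{table}

For the drift $-\alpha\tanh x$, the identity $\pi_1(\cL_{\theta_1}\log\cosh)=0$ gives $J=(\alpha_1-\alpha_0)^2/(2\alpha_1+\beta_0^2)$. In the setting of Theorem \ref{thm:slopes}(ii), the test is therefore optimal exactly when $\lambda(\alpha_1-\alpha_0)^4\le8(2\alpha_1+\beta_0^2)^2$.

The Vasicek experiment of \cite{DGI} has $n\Delta=n^{1/3}$. With this design $T_n$ is optimal at all drift alternatives. If the true variance is twice the null variance, however, $\cB_n(T)$ grows like $1.92\,n^{2/3}$, while $\cB_n(L)$ grows at least like $(1-\log2)\,n$. This does not contradict the simulations in \cite{DGI}, which concern local alternatives at the level $0.05$.

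\section{Proofs}\label{sec:proofs}

We begin with the behavior of the statistics at a fixed parameter.

\begin{lemma}\label{lem:alt}
We have $\max_i|D_i(\hat\theta)|\to0$ in $P_0$-probability. Under $P_1$ we have $T_n=O_{P_1}(n)$, and the following hold in probability.
\begin{itemize}
\item[(i)] At a drift alternative, $T_n/(n\Delta)\to J$, $T_n^\circ/(n\Delta)\to J$ and $L_n/(n\Delta)\ge J+o(1)$. Every statistic satisfies $\cB_n/(n\Delta)\le J+o(1)$.
\item[(ii)] Under $A_6$, at a volatility alternative, $4T_n/n\to2(r-1)^2+(r-1-\log r)^2$, the ratio $T_n^\circ/n$ has a positive limit, and $L_n/n\ge r-1-\log r+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{expand}, $|\partial_\alpha\ell_i|\le\sqrt\Delta R_i$ and $|\ell_i|+|\partial_\beta\ell_i|\le R_i$, after enlarging $C$. Hence $T_n=O_{P_1}(n)$, and \eqref{clt} gives
$$|D_i(\hat\theta)-D_i(\theta_1)|\le O_{P_1}(n^{-1/2})R_i\quad\text{simultaneously for all }i.$$
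Taking $\theta_1=\theta_0$ and using $\max_iR_i=o_{P_0}(\sqrt n)$ proves the first claim. In general, $\sqrt{T_n}$ and $\sqrt{T_n^\circ}$ change by $O_{P_1}(1)$ when $\hat\theta$ is replaced by $\theta_1$. Also $L_n\ge2\sum_iD_i(\theta_1)$.

The remainders below are measured in any $L^k(P_1)$, uniformly in $i$. In case (i), let $f=(b(\alpha_1,\cdot)-b(\alpha_0,\cdot))/\sigma(\beta_0,\cdot)$. From \eqref{contrast} and $\sd^{(1)}=-\se^{(1)}$,
$$D_i(\theta_1)=\sqrt\Delta f(X_{i-1})\xi_i+O(\Delta),\qquad E_1^{i-1}D_i(\theta_1)=\tfrac\Delta2f(X_{i-1})^2+O(\Delta^{3/2}).$$
The three limits follow from the ergodic theorem and from $\sum_iE_1D_i(\theta_1)^4=O(n\Delta^2)$. By Girsanov's theorem, the log-likelihood ratio of the continuous path on $[0,n\Delta]$ is $(J/2+o_{P_1}(1))n\Delta$. Hence, for any $p$-value $\mathsf p$ and $\delta>0$,
$$P_1\big(\mathsf p\le e^{-(J/2+2\delta)n\Delta}\big)\le o(1)+e^{(J/2+\delta)n\Delta}e^{-(J/2+2\delta)n\Delta}\to0 .$$
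In case (ii), $2D_i(\theta_1)=(r-1)\xi_i^2-\log r+O(\sqrt\Delta)$, and the law of large numbers applies.
\end{proof}

From here to the end of Proposition \ref{prop:rep} we work under $P_0$, assume $A_6$ and fix an admissible sequence $v$. A sequence of events $A_n$ is \emph{negligible} if $v^{-1}\log P_0(A_n)\to-\infty$. We write $U_n=o_e(a_n)$ if $\{|U_n|>\delta a_n\}$ is negligible for every $\delta>0$, and $U_n=O_e(a_n)$ if
$$\lim_{M\to\infty}\limsup_{n\to\infty}v^{-1}\log P_0(|U_n|>Ma_n)=-\infty .$$
The bound $a_n$ may be random. When $U_n$ and $a_n$ depend on $\theta$, the event is that the inequality holds for some $\theta$, so the estimates can be used at random points. These symbols obey the same rules as $o_P$ and $O_P$.

\begin{lemma}\label{lem:bern}
Let $\mu_i$ be $\mathcal G_i$-measurable.
\begin{itemize}
\item[(i)] If $E_0^{i-1}e^{|\mu_i|/C}\le C$, then $\|\mu\|_\infty=O_e(v)$, $\|\mu\|_1=O_e(n)$ and $\|\mu\|^2=O_e(n+v^2)$.
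\item[(ii)] Suppose that $E_0^{i-1}e^{t\mu_i}\le e^{Ct^2}$ whenever $|t|H\le1$, where $0\le H\le n^C$. Let $g_i(\theta)$ be $\mathcal G_{i-1}$-measurable, with suprema and Lipschitz constants in $\theta$ which are $O_e(n^C)$ uniformly in $i$. Then
$$\sum_ig_i(\theta)\mu_i=O_e\big(\|g(\theta)\|\sqrt v+H\|g(\theta)\|_\infty v+1\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first two claims follow from Markov's inequality and \eqref{adm}. Let $a=\sqrt n+Mv$, so that $P_0(\|\mu\|_\infty>a)\le Cne^{-Mv/C}$. Since $e^z\le1+ze^z$,
$$E_0^{i-1}\exp\big(\mu_i^2\one_{\{|\mu_i|\le a\}}/(2Ca)\big)\le1+C'/a .$$
So the sum of the truncated squares exceeds $2CC'n+2CMav$ with probability at most $e^{-Mv}$.

(ii) Fix $\theta$ and $a,a'>0$. The exponential supermartingale with parameter $t=\pm v/(a\sqrt v+Ha'v)$ gives
$$P_0\Big(\Big|\sum_ig_i\mu_i\Big|>M(a\sqrt v+Ha'v),\ \|g\|\le a,\ \|g\|_\infty\le a'\Big)\le2e^{-(M-C)v}.$$
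Sum this over dyadic $a,a'\in[n^{-C'},n^{C'}]$ and over a grid in $\Theta$ of mesh $n^{-C'}$. There are $e^{o(v)}$ terms. Since $\|\mu\|_\infty=O_e((1+H)v)$, the rounding errors are $O_e(1)$ if $C'$ is large.
\end{proof}

We now express $D_i$ through standardized quantities. With $\sigma_{i-1}=\beta_0s(X_{i-1})$, let
\begin{gather*}
\epsilon:=1-\frac{\beta_0^2}{\beta^2},\qquad w_i:=\sqrt\Delta\,\frac{b_{i-1}(\alpha)-b_{i-1}(\alpha_0)}{\sigma_{i-1}},\qquad N:=\|w\|^2+\frac{n\epsilon^2}2,\\
Z_i:=\frac{X_i-X_{i-1}-\Delta b_{i-1}(\alpha_0)-\Delta^2\rho_{i-1}(\theta_0)}{\sigma_{i-1}\sqrt\Delta}=:\xi_i+\eta_i .
\end{gather*}
A hat denotes evaluation at $\hat\theta$. Then \eqref{contrast} gives the identity
\begin{equation}\label{D}
D_i(\theta)=\frac{\epsilon_i}2(Z_i^2-1)+q_i\zeta_i\Big(Z_i-\frac{\zeta_i}2\Big)+\frac{\gamma_i}2,
\end{equation}
with the $\mathcal G_{i-1}$-measurable coefficients
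\begin{align*}
q_i&:=(1-\epsilon)\{1+\Delta\sd_{i-1}(\theta)\}=1-\epsilon+O(\Delta),\\
\epsilon_i&:=1+\Delta\sd_{i-1}(\theta_0)-q_i=\epsilon+O(\Delta),\\
\zeta_i&:=w_i+\Delta^{3/2}\{\rho_{i-1}(\theta)-\rho_{i-1}(\theta_0)\}/\sigma_{i-1}=w_i+O(\Delta^{3/2}),\\
\gamma_i&:=\epsilon_i+\log(1-\epsilon)+\Delta\{\se_{i-1}(\theta_0)-\se_{i-1}(\theta)\}=\epsilon+\log(1-\epsilon)+O(|\epsilon|\Delta+\Delta^2).
\end{align*}
The remainders have deterministic uniform bounds, and they vanish in case (b). In particular
\begin{equation}\label{coef}
n\max_i\epsilon_i^2+\|\zeta\|^2\le C(N+v).
\end{equation}

Put $u:=v+v^3/n$. Put $\omega:=\Delta$ in case (a) and $\omega:=\Delta v$ in case (b). We claim that
\begin{equation}\label{omega}
\Delta\max_ib_{i-1}(\alpha)^2+\|w\|_\infty^2+\|\zeta\|_\infty^2=O_e(\omega),\qquad\omega v=o(u).
\end{equation}
The first relation is clear for bounded $\phi_h$. Otherwise $\cL_{\theta_0}e^{\kappa x^2}\le C-e^{\kappa x^2}$ for small $\kappa$, so $\sup_tE_0e^{\kappa X_t^2}<\infty$ and $\max_iX_i^2=O_e(v)$. The second relation is clear in case (a). In case (b) it follows from $v^2\le\sqrt n\,u$ and $n\Delta^2\to0$.

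\begin{lemma}\label{lem:res}
We have
\begin{gather}
\sum_i\epsilon_i(Z_i^2-\xi_i^2)=o_e(N+v),\qquad\sum_iq_i\zeta_i\eta_i=o_e(N+v),\label{res1}\\
\|Z^2-\xi^2\|^2=o_e(n+v^2),\qquad\omega\|\eta\|^2=o_e(u).\label{res2}
\end{gather}
In case (a), moreover, $\|\eta\|^2=o_e(v)$ and $\|\eta\|_\infty\le C\sqrt\Delta$.
\end{lemma}

\begin{proof}
Integrals and suprema in $t$ are over $[(i-1)\Delta,i\Delta]$. Write $\eta=\eta'+\eta''$, where
$$\eta_i'=\frac{\int\{b(\alpha_0,X_t)-b_{i-1}(\alpha_0)\}dt-\Delta^2\rho_{i-1}(\theta_0)}{\sigma_{i-1}\sqrt\Delta},\qquad\eta_i''=\frac1{\sqrt\Delta}\int\Big\{\frac{s(X_t)}{s(X_{i-1})}-1\Big\}dW_t .$$
Let $\Xi_i=\Delta^{-1/2}\sup_t|\int_{(i-1)\Delta}^t\sigma(\beta_0,X)\,dW|$. By $A_2$, $E_0^{i-1}e^{\Xi_i^2/C}\le C$. Gronwall's lemma gives
\begin{equation}\label{gron}
\sup_t|X_t-X_{i-1}|\le C\big(\Delta|b_{i-1}(\alpha_0)|+\sqrt\Delta\,\Xi_i\big).
\end{equation}
By Lemma \ref{lem:bern}(i) and \eqref{omega},
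$$\|\eta'\|^2=O_e\big(n\Delta^2(1+\omega)\big)=o_e(v),\qquad\|\xi\|^2=O_e(n),\qquad\|\xi\|_4^4=O_e(n+v^2).$$
If $s$ is constant, then $\eta''=0$. Both \eqref{res1} and \eqref{res2} then follow from \eqref{coef}, \eqref{omega}, the Cauchy--Schwarz inequality and
\begin{equation}\label{holder}
\|Z^2-\xi^2\|\le\|\eta\|_4(2\|\xi\|_4+\|\eta\|_4).
\end{equation}
The bound on $\|\eta\|_\infty$ in case (a) holds because $b$ is bounded.

Let $s$ be nonconstant. We are then in case (b), with $\omega=\Delta v\to0$ and $n\Delta^2\to0$. By \eqref{omega} we may replace $\eta_i''$ by zero on $\{\Delta b_{i-1}(\alpha_0)^2>1\}$, since this changes $\eta''$ only on a negligible event. For continuous martingales, the upper Burkholder--Davis--Gundy inequality holds in $L^k$, $k\ge2$, with constant $C\sqrt k$ \cite{by}. With \eqref{gron} it yields
\begin{equation}\label{mom}
(E_0^{i-1}|\eta_i''|^k)^{1/k}\le C\min\{\sqrt k,\,k\sqrt\Delta\}.
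\end{equation}
Thus both parts of Lemma \ref{lem:bern} apply to $\eta''/\sqrt\Delta$, with $H=C$. Part (i) gives
$$\|\eta''\|^2=O_e\big(\Delta(n+v^2)\big),\qquad\|\eta''\|_4^4\le\|\eta''\|_\infty^2\|\eta''\|^2=O_e\big(\omega^2(n+v^2)\big).$$
In particular $\omega\|\eta''\|^2=O_e(v(n\Delta^2+\omega^2))$, and \eqref{res2} follows by \eqref{holder}. Part (ii) gives $\langle w,\eta''\rangle=\sqrt\Delta\,O_e(\sqrt{Nv}+v)$, which proves the second relation in \eqref{res1}.

For the first relation, note that $\epsilon_i=\epsilon$ and $\|\eta''\|^2=o_e(\sqrt{nv})$. It therefore suffices to show that $\langle\xi,\eta''\rangle=o_e(\sqrt{nv})$. By It\^o's isometry and It\^o's formula,
$$|E_0^{i-1}\xi_i\eta_i''|=\Big|\frac1\Delta\int E_0^{i-1}\Big[\frac{s(X_t)}{s(X_{i-1})}-1\Big]dt\Big|\le C\Delta(1+|b_{i-1}(\alpha_0)|).$$
These means add up to $O_e(n\Delta\sqrt v)=o_e(\sqrt{nv})$. By \eqref{mom}, the centered products $\mu_i$ have conditional $L^k$ norms at most $Ck$, and conditional $L^4$ norm at most $C\sqrt\Delta$. For $|t|\le1/C$ we get
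$$E_0^{i-1}e^{t\mu_i}\le1+t^2E_0^{i-1}[\mu_i^2e^{|t\mu_i|}]\le e^{C\Delta t^2}.$$
Lemma \ref{lem:bern}(ii), applied to $\mu/\sqrt\Delta$ with $H=C/\sqrt\Delta$, gives $\sum_i\mu_i=O_e(\sqrt{n\Delta v}+v)$. This is $o_e(\sqrt{nv})$, because $v=o(1/\Delta)=o(n)$.
\end{proof}

Let $S:=\sum_i(\xi_i^2-1)$ and
$$\Lambda(\theta):=\frac\epsilon2S+(1-\epsilon)\Big(\langle w,\xi\rangle-\frac{\|w\|^2}2\Big)+\frac n2\{\epsilon+\log(1-\epsilon)\}.$$
Then $e^{\Lambda(\theta)}$ is the product over $i$ of the likelihood ratios of $N(w_i,(1-\epsilon)^{-1})$ to $N(0,1)$, evaluated at $\xi_i$. In particular $E_0e^{\Lambda(\theta)}=1$.

\begin{lemma}\label{lem:contrast}
We have $\hat N=O_e(v)$ and $L_n=2\Lambda(\hat\theta)+o_e(v)$. If $v=o(n)$, then also
$$\hat N\le2\Lambda(\hat\theta)+o_e(v),\qquad\hat\epsilon=S/n+o_e(\sqrt{v/n}).$$
\end{lemma}

\begin{proof}
Sum \eqref{D} over $i$. By \eqref{res1} we may replace $Z$ by $\xi$. Lemma \ref{lem:bern}(ii) gives
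\begin{align*}
\sum_i(\epsilon_i-\epsilon)(\xi_i^2-1)&=O_e(\Delta\sqrt{nv}+1),\\
\sum_i\{q_i\zeta_i-(1-\epsilon)w_i\}\xi_i&=O_e\big((\Delta\sqrt N+\sqrt n\Delta^{3/2})\sqrt v+1\big).
\end{align*}
Since $n\Delta^2=o(v)$, both sums are $o_e(N+v)$. The same is true of the errors made in replacing $q_i\zeta_i^2$ by $(1-\epsilon)w_i^2$ and $\gamma_i$ by $\epsilon+\log(1-\epsilon)$. Hence
\begin{equation}\label{sumD}
\sum_iD_i(\theta)=\Lambda(\theta)+o_e(N+v).
\end{equation}
By the same lemma, $S=O_e(\sqrt{nv})$ and $\langle w,\xi\rangle=O_e(\sqrt{Nv}+1)$. As $1-\epsilon$ stays in a compact subset of $(0,\infty)$, we obtain $\Lambda\le O_e(v)-N/C$. Now $\sum_iD_i(\hat\theta)\ge0$ forces $\hat N=O_e(v)$, and the claim on $L_n$ follows.

Let $v=o(n)$ and $\mathcal M:=\epsilon S/2+\langle w,\xi\rangle$. At any random point with $N=O_e(v)$ we have $\epsilon=o_e(1)$. There both $\Lambda$ and $\sum_iD_i$ equal $\mathcal M-N/2+o_e(v)$. Fix $t\in(0,1)$. Since $\Theta$ is convex and $b$ is affine in $\alpha$, the pair $(t\hat w,t\hat\epsilon)$ corresponds to a point of $\Theta$. The optimality of $\hat\theta$ gives
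$$\hat{\mathcal M}-\hat N/2\ge t\hat{\mathcal M}-t^2\hat N/2-o_e(v),$$
so that $2\Lambda(\hat\theta)\ge t\hat N-o_e(v)$. As $\hat N=O_e(v)$ and $t$ is arbitrary, the third claim follows.

Finally, outside a negligible event, the pair $(\hat w,S/n)$ also corresponds to a point of $\Theta$. Comparing it with $\hat\theta$ gives $\frac n4(\hat\epsilon-S/n)^2=o_e(v)$.
\end{proof}

We now single out the large increments. Let
$$K:=\sqrt{n/v},\qquad\cI:=\{i:\xi_i^2>K\},\qquad Y:=\sum_{i\in\cI}\xi_i^2 .$$
The next lemma says that the costs of the estimation error and of the large increments add up.

\begin{lemma}\label{lem:cost}
For every $z>0$, $P_0(2\Lambda(\hat\theta)\ge zv)\le e^{-zv/2+o(v)}$. If $v=o(n)$ and $\omega=o(K)$, then also
$$P_0(\hat N+Y\ge zv)\le e^{-zv/2+o(v)},$$
and in particular $Y=O_e(v)$.
\end{lemma}

\begin{proof}
Take a grid in $\Theta$ of mesh $n^{-C}$, and let $\tilde\theta$ be its point nearest to $\hat\theta$. The grid has $e^{o(v)}$ points, and $\Lambda(\tilde\theta)-\Lambda(\hat\theta)=O_e(1)$ if $C$ is large. The first claim follows from $E_0e^{\Lambda(\theta)}=1$ and a union bound.

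Fix $\delta\in(0,1)$. Outside a negligible event, $\tilde\theta$ satisfies
\begin{equation}\label{small}
|\epsilon|\le\delta/4,\qquad\|w\|_\infty\le\delta\sqrt K/8 .
\end{equation}
Under \eqref{small}, the $N(w_i,(1-\epsilon)^{-1})$ density at a point $t$ with $t^2>K$ is at most $e^{-(1-\delta/2)t^2/2}$. By successive conditioning, for each fixed $\theta$,
$$E_0\big[e^{\Lambda(\theta)+(1-\delta)Y/2};\ \eqref{small}\text{ holds}\big]\le\Big(1+\int_{t^2>K}e^{-\delta t^2/4}dt\Big)^n\le\exp\big(C_\delta\,vK^2e^{-\delta K/8}\big)=e^{o(v)}.$$
By Lemma \ref{lem:contrast}, $(1-\delta)(\hat N+Y)\le2\Lambda(\tilde\theta)+(1-\delta)Y+o_e(v)$. Apply Markov's inequality and the union bound, and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:rep}
If $v=o(n)$ and $\omega=o(K)$, then
\begin{equation}\label{rep}
T_n=\hat N+\frac{\hat\epsilon^2}4\sum_{i\in\cI}\xi_i^4+o_e(u).
\end{equation}
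In case (a), moreover, $T_n^\circ\le\hat N+o_e(v)$.
\end{proposition}

\begin{proof}
Everything is evaluated at $\hat\theta$, and we drop the hats. We have
$$|\epsilon|+\max_i|\epsilon_i|=O_e(1/K),\quad\Delta=o(1/K),\quad\|w\|^2+\|\zeta\|^2=O_e(v),\quad u=(n+v^2)/K^2 .$$
Let $\bar u=v$ in case (a) and $\bar u=u$ in case (b). By \eqref{omega}, $(\sqrt\omega+\omega)v=o(\bar u)$. Lemma \ref{lem:bern}(ii), with $g=w^2$ and $\mu=\xi^2-1$, then gives $\|w\xi\|^2=O_e(\bar u)$.

By \eqref{D}, $D=A+A'+A''$, where
\begin{gather*}
A_i=\frac\epsilon2(\xi_i^2-1)+w_i\xi_i,\qquad A_i'=\frac{\epsilon_i-\epsilon}2(\xi_i^2-1)+\frac{\epsilon_i}2(Z_i^2-\xi_i^2),\\
A_i''=(q_i\zeta_i-w_i)\xi_i+q_i\zeta_i\Big(\eta_i-\frac{\zeta_i}2\Big)+\frac{\gamma_i}2 .
\end{gather*}
Lemmas \ref{lem:bern}(i) and \ref{lem:res} yield
\begin{equation}\label{err}
\|A'\|^2=o_e(u),\qquad\|A''\|^2=O_e\big(\bar u/K^2+n\Delta^3+\omega\|\eta\|^2+\omega v+n/K^4\big)=o_e(\bar u).
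\end{equation}

Next,
$$\sum_{i\notin\cI}A_i^2=\frac{\epsilon^2}4\sum_ih_1(\xi_i)+\epsilon\sum_iw_ih_2(\xi_i)+\sum_iw_i^2h_3(\xi_i),$$
where $h_1,h_2,h_3$ are the functions $(t^2-1)^2$, $t(t^2-1)$, $t^2$ multiplied by $\one_{\{t^2\le K\}}$. Their Gaussian means are $2+o(1)$, $0$ and $1+o(1)$. They are bounded in absolute value by $t^2+1$ times $K$, $\sqrt K$ and $1$, respectively. After centering, they therefore satisfy the hypothesis of Lemma \ref{lem:bern}(ii) with $H=4K$, $4\sqrt K$ and $4$. The three centered terms are
$$O_e\big((\sqrt{nv}+Kv)/K^2\big),\qquad O_e\big((v+v\sqrt{K\omega})/K\big),\qquad O_e\big((\sqrt\omega+\omega)v+1\big).$$
Consequently
\begin{equation}\label{bulk}
\sum_{i\notin\cI}A_i^2=N+o_e(\bar u).
\end{equation}
For the remaining indices,
$$\sum_{i\in\cI}\Big(A_i-\frac\epsilon2\xi_i^2\Big)^2\le C(\epsilon^2+\|w\|_\infty^2)Y=o_e(u),\qquad\epsilon^2\sum_{i\in\cI}\xi_i^4\le\epsilon^2Y^2=O_e(u).$$
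With \eqref{err}, \eqref{bulk} and the triangle inequality, this proves \eqref{rep}.

In case (a) we have $|Z_i^2-\xi_i^2|\le C\sqrt K|\eta_i|$ for $i\notin\cI$. Since $\sum_ih_1(\xi_i)=O_e(n)$, we obtain
$$\sum_{i\notin\cI}(A_i')^2=O_e(n\Delta^2+\|\eta\|^2/K)=o_e(v).$$
Hence $\sum_{i\notin\cI}D_i^2=N+o_e(v)$. The indices in $\cI$ contribute at most $|\cI|\le Y/K=o_e(v)$ to $T_n^\circ$.
\end{proof}

We can now prove the results of Section \ref{sec:test}. The first proof does not use $A_6$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $v=(nx_n)^{1/3}+n\Delta^2=o(n)$. We show that
\begin{equation}\label{goal}
-\log P_0(T_n\ge x_n)=O(na^2)\quad\text{whenever $0<a=a_n\to0$ and $na^2/v\to\infty$.}
\end{equation}
This suffices, since $na^2/v$ may diverge arbitrarily slowly. Put $y=na^2$, and note that
\begin{equation}\label{scales}
\Delta+n^{-1/2}=o(a),\qquad ya/\sqrt{x_n}\to\infty .
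\end{equation}

\emph{Step 1: a change of measure.} Let $g=\partial_\beta\log c(\beta_0,\cdot)$ and $G=\pi_0(gg')$, which is invertible by $A_5$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$ and $\pi_0(\chi g)\ne0$. Choose an even function $h$ with $|h|\le1$, $Eh(\xi_1)=0$ and $\bar h:=E[\xi_1^2h(\xi_1)]>0$. Let $n'=n-1-\lceil1/\Delta\rceil$, so that $n'/n\to1$.

Define $Q$ by letting $dQ/dP_0$ be the product of
$$\prod_{i\le n'}\{1+a\chi(X_{i-1})h(\xi_i)\}$$
and of the Girsanov density which adds the constant $\sqrt{y/\Delta}$ to the drift on $[(n-1)\Delta,n\Delta]$. Each of the first $n'$ factors contributes at most $a^2$ to the relative entropy. By $A_2$, the last one contributes at most $Cy$. The entropy inequality gives
$$Q(A)\log\frac1{P_0(A)}\le Cna^2+\log2$$
for every event $A$. It remains to prove that $\liminf Q(T_n\ge x_n)>0$.

\emph{Step 2: averages under $Q$.} Let $F\in C^2$ grow at most exponentially, together with its first two derivatives. For $X_{i-1}$ in the support of $\chi$, It\^o's formula and \eqref{gron} give
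$$F(X_i)=F(X_{i-1})+\sqrt\Delta\,F'(X_{i-1})\sigma(\beta_0,X_{i-1})\xi_i+O(\Delta)$$
in conditional $L^2(P_0)$. Since $h(\xi_i)$ is orthogonal to $1$ and to $\xi_i$,
\begin{equation}\label{pert}
|E_Q^{i-1}F(X_i)-E_0^{i-1}F(X_i)|\le C_Fa\Delta,\qquad i<n.
\end{equation}
With \eqref{lyap} this gives $E_Q^{i-1}V(X_i)\le e^{-\Delta/C}V(X_{i-1})+C\Delta$. So the $X_i$ with $i<n$ have bounded $Q$-moments of all orders. The same holds for the $R_i$ with $i<n$, because each one-step density is at most $2$.

For $f\in C_c^\infty(\mathbb R)$, the equation $\cL_{\theta_0}F=f-\pi_0(f)$ is solved by
$$F'(x)=\frac2{c(\beta_0,x)\pi_0(x)}\int_{-\infty}^x\{f-\pi_0(f)\}\,d\pi_0,$$
where $\pi_0(x)$ is the invariant density. By $A_1$--$A_3$, $F'$ is bounded and $F''$ grows at most linearly. From \eqref{pert},
$$E_Q^{i-1}F(X_i)-F(X_{i-1})=\Delta\{f(X_{i-1})-\pi_0(f)\}+O\big(a\Delta+\Delta^{3/2}(1+|X_{i-1}|)\big).$$
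The martingale $\sum_{i<n}\{F(X_i)-E_Q^{i-1}F(X_i)\}$ has variance $O(n\Delta)$. Summing and dividing by $n\Delta$, we get
\begin{equation}\label{lln}
\frac1n\sum_{i<n}f(X_{i-1})=\pi_0(f)+o_Q(1).
\end{equation}
By the moment bounds, \eqref{lln} extends to all continuous $f$ of polynomial growth.

Let $U_i=(X_i-X_{i-1})^2/(\Delta c_{i-1}(\beta_0))$. For $X_{i-1}$ in the support of $\chi$, $U_i=\xi_i^2+O(\sqrt\Delta)$ in conditional $L^2(P_0)$. Thus, for $i<n$,
$$E_Q^{i-1}U_i=1+a\bar h\chi(X_{i-1})\one_{\{i\le n'\}}+O\big(a\sqrt\Delta+\Delta(1+|X_{i-1}|)^C\big).$$
For $f$ as above, the martingale part of $n^{-1}\sum_{i<n}f(X_{i-1})U_i$ is $O_Q(n^{-1/2})$. By \eqref{scales} and \eqref{lln},
\begin{equation}\label{shift}
\frac1n\sum_{i<n}f(X_{i-1})(U_i-1)=a\bar h\,\pi_0(\chi f)+o_Q(a).
\end{equation}
On the last interval, Gronwall's lemma gives
\begin{equation}\label{last}
X_n-X_{n-1}=\sqrt{y\Delta}\,(1+o_Q(1)),\qquad\text{so that}\qquad R_n/n=O_Q(a^2).
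\end{equation}

\emph{Step 3: the estimator under $Q$.} By \eqref{expand} and \eqref{lln}--\eqref{last},
$$\frac1nl_n(\theta)\longrightarrow\frac12\pi_0\Big(\frac{c(\beta_0,\cdot)}{c(\beta,\cdot)}+\log c(\beta,\cdot)\Big)$$
in $Q$-probability, together with the first two derivatives in $\beta$. The convergence is uniform in $\theta$, because the derivatives up to order three are bounded by $n^{-1}\sum_iR_i=O_Q(1)$. The limit has its unique minimum at $\beta_0$, with Hessian $G/2$. In particular $\hat\beta\to\beta_0$.

Let $f_\alpha=\partial_\beta(b/c)(\alpha,\beta_0,\cdot)$. Taylor's formula for a primitive of $f_\alpha$ gives, uniformly in $\alpha$,
$$\sum_{i<n}f_\alpha(X_{i-1})(X_i-X_{i-1})=\int_{X_0}^{X_{n-1}}f_\alpha(x)\,dx+O\Big(\sum_{i<n}(1+|X_{i-1}|+|X_i|)^C(X_i-X_{i-1})^2\Big),$$
which is $O_Q(n\Delta)$. Hence \eqref{expand}, \eqref{shift} and \eqref{last} yield
$$\frac1n\partial_\beta l_n(\hat\alpha,\beta_0)=-\frac{a\bar h}2\pi_0(\chi g)+o_Q(a).$$
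Since $\partial_\beta l_n(\hat\theta)=0$ with probability tending to one, we conclude that
$$\hat\beta-\beta_0=a\nu+o_Q(a),\qquad\nu:=\bar h\,G^{-1}\pi_0(\chi g)\ne0 .$$

\emph{Step 4: the last summand.} By \eqref{expand}, \eqref{scales} and \eqref{last},
\begin{align*}
2D_n(\hat\theta)&=\frac{(X_n-X_{n-1})^2}\Delta\Big\{\frac1{c_{n-1}(\beta_0)}-\frac1{c_{n-1}(\hat\beta)}\Big\}+O_Q(1+\Delta y)\\
&=ya\Big\{\frac{\nu'g(X_{n-1})}{c_{n-1}(\beta_0)}+o_Q(1)\Big\}.
\end{align*}
As $\nu'G\nu>0$, there is a bounded open interval $O$ on which $|\nu'g|$ is bounded away from zero. Under $Q$ the variables $X_{n'}$ are tight, and from $n'\Delta$ to $(n-1)\Delta$ the process follows the null dynamics for a time in $[1,2]$. By ellipticity, the probability of being in $O$ after such a time is bounded below, uniformly over starting points in a compact set. So $\liminf Q(X_{n-1}\in O)>0$. Now $T_n\ge D_n(\hat\theta)^2$ and \eqref{scales} give $\liminf Q(T_n\ge x_n)>0$, which proves \eqref{goal}.
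\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $x=x_n$ and take $v=\Psi_n(x)$. From $v\le x$, $v^3\le Cnx$ and $x\le v(1+v^2/(2n))$ we get $x\le u\le Cx$ and $v=O(n^{2/3})$. In case (b), $\omega/K=\Delta v^{3/2}/\sqrt n=O(\Delta\sqrt n)\to0$. So Lemma \ref{lem:cost} and Proposition \ref{prop:rep} apply in both cases, and the error in \eqref{rep} is $o_e(x)$.

\emph{Upper bound.} Let $Y^*=\max_{i\in\cI}\xi_i^2$, with $Y^*=0$ if $\cI$ is empty, and let $\bar Y=\sqrt{YY^*}\le Y$. Since $\hat\epsilon^2/4\le\hat N/(2n)$, \eqref{rep} gives
$$T_n\le\hat N\{1+\bar Y^2/(2n)\}+o_e(x).$$
Fix $\delta\in(0,1)$. Outside a negligible event, $T_n\ge x$ implies
\begin{equation}\label{chain}
\hat N+Y\ge\hat N+\bar Y\ge(1-\delta)\Big\{\bar Y+\frac x{1+\bar Y^2/(2n)}\Big\}\ge(1-\delta)v .
\end{equation}
By Lemma \ref{lem:cost}, $P_0(T_n\ge x)\le e^{-(1-\delta)v/2+o(v)}$.

\emph{Lower bound.} Let $y$ be a minimizer in $\Psi_n(x)$, and put $v'=v-y=x/(1+y^2/(2n))$. By \eqref{param}, $v'\ge v/3$, and either $y=0$ or $y\ge\sqrt{2n}>K$. Consider the event
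$$\Omega_n=\Big\{\sum_{i<n}(\xi_i^2-1)\ge(1+\delta)\sqrt{2nv'},\ \ \xi_n^2\ge y\Big\}.$$
The moderate deviation theorem \cite[Theorem 3.7.1]{dz} gives $\log P(\sum_{i<n}(\xi_i^2-1)\ge\sqrt{2nt_n})\sim-t_n/2$ whenever $t_n\to\infty$ and $t_n=o(n)$. By independence,
$$-2\log P_0(\Omega_n)=(1+\delta)^2v'+y+o(v).$$
On $\Omega_n$, outside a negligible event, Lemma \ref{lem:contrast} gives $n\hat\epsilon^2/2\ge(1+\delta)v'$. Then \eqref{rep} gives
$$T_n\ge(1+\delta)v'\{1+y^2/(2n)\}-\delta x=x .$$
Letting $\delta\to0$ in both bounds proves the first claim.

\emph{The large increment.} By the lower bound, negligible events have vanishing probability conditionally on $T_n\ge x$. By Lemma \ref{lem:cost}, so does the event $\{\hat N+Y\ge(1+\delta)v\}$. With $f_n(t)=t+(x/v)/(1+t^2v^2/(2n))$, it follows from \eqref{chain} that
$$(Y-\bar Y)/v\to0,\qquad f_n(\bar Y/v)\to1=\min f_n$$
in conditional probability. Pass to a subsequence along which $x/\sqrt{2n}\to\tau\in(2,\infty]$. Then $f_n(t_n)\to f(t)$ whenever $t_n\to t\ge0$, where
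$$f(t)=t+\frac{\tau/\psi(\tau)}{1+t^2\psi(\tau)^2}\quad(\tau<\infty),\qquad f(t)=t+\frac4{27t^2}\quad(\tau=\infty).$$
In both cases $f$ has a unique minimizer, which equals $\lim y_n/v>0$. Hence $\bar Y/y_n$, $Y/y_n$ and $Y^*/y_n=\bar Y^2/(Yy_n)$ all tend to $1$. Every other $\xi_i^2$ is at most $\max\{Y-Y^*,K\}=o(y_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lr}]
The tail bound follows from the first parts of Lemmas \ref{lem:contrast} and \ref{lem:cost}, with $v=x_n$. For $t>0$, the sequence $tn\Delta$ is admissible when $n\Delta/\log n\to\infty$, and $tn$ is admissible when $s$ is constant. The remaining claims follow from Lemma \ref{lem:alt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slopes}]
We combine Lemma \ref{lem:alt} with the monotonicity of $G_n$.

(i) Theorem \ref{thm:general} gives $\cB_n(T)=O_{P_1}(n^{2/3}+n\Delta^2)$ at every alternative. At a drift alternative it gives $\cB_n(T)/(n\Delta)=O_{P_1}((n\Delta^2)^{-1/3}+\Delta)$.

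(ii) For $t>0$, $\Psi_n(tn\Delta)$ is of exact order $n\Delta$, so it is admissible. The ratio $\Psi_n(tn\Delta)/(tn\Delta)$ tends to $\psi(\tau)/\tau$ with $\tau=t\sqrt{\lambda/2}$, read as $1$ when $\tau=0$. This limit is continuous in $t$. Apply Theorem \ref{thm:exact} and let $t\to J$ from both sides.

(iii) We have $\Psi_n(tn)\sim\frac32(4t)^{1/3}n^{2/3}$, which is admissible because $n\Delta^6\to0$. Apply Theorem \ref{thm:exact} and let $t$ tend to the limit of $T_n/n$ from both sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
The first claim follows from Lemma \ref{lem:alt}. For (i), take $v=x_n$ in Proposition \ref{prop:rep} and Lemma \ref{lem:cost}. Part (ii) follows from (i) and Lemma \ref{lem:alt}(i).

For (iii), fix $t>0$ and put $z_n=-\log P_0(T_n^\circ\ge tn)$. Suppose that $z_n=o(n)$ along a subsequence. Along it, $x_n=\{n(z_n+\log n+n\Delta^2)\}^{1/2}$ is admissible, $x_n=o(n)$ and $z_n=o(x_n)$. But (i) gives $z_n\ge(1+o(1))x_n/2$, a contradiction. Hence $\liminf z_n/n>0$, and Lemma \ref{lem:alt}(ii) completes the proof.
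\end{proof}

\end{document}
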